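\documentclass[english]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.95in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\Hy}{{\mathbb H}^n_{\kappa}}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\tp}{^\top}

\begin{document}

\title[Full convergence of the gradient projection method]{On the full convergence of the gradient projection method\\ on hyperbolic space forms and symmetric spaces}
\author{Claude}
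\date{Autonomous unpublished manuscript}

\begin{abstract}
Bergmann, Ferreira, N\'emeth and Zhu proved that the cluster points of the gradient projection method on a hyperbolic space form are stationary, and left open its convergence for convex objective functions. We prove that the whole sequence converges for every continuously differentiable quasiconvex function that has a minimizer. No compactness is assumed, and the backtracking method needs no Lipschitz condition. We also prove that this property characterizes hyperbolic space forms among symmetric spaces of noncompact type. On every other such space there is a smooth solvable convex problem for which, with any sufficiently small constant step size, the distance from the iterates to the solution set can tend to infinity. Escape to infinity is the only possible failure: on any Hadamard manifold, a sequence with a cluster point has finite length if the objective is convex, or quasiconvex with locally Lipschitz gradient. For solvable quasiconvex problems with Lipschitz gradient on a hyperbolic space form of fixed dimension, the stationarity bound $O(1/\sqrt N)$ improves to $O(1/N)$, and this order is sharp.
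\end{abstract}

\maketitle

\section{Introduction}

The gradient projection method is the simplest way to minimize a differentiable function over a convex set onto which one can project. It makes sense on any Hadamard manifold: one follows the geodesic in the direction of the negative gradient and returns to the feasible set by the intrinsic projection. Bergmann, Ferreira, N\'emeth and Zhu \cite{BFNZ} computed this projection for several convex subsets of the $\kappa$-hyperbolic space form $\Hy$ and analyzed the method with constant and backtracking step sizes. They showed that every cluster point is stationary and that, for a Lipschitz gradient, the least value of a stationarity measure over $N$ iterations is $O(1/\sqrt N)$. Convergence of the whole sequence was obtained for the center of mass problem, which has compact sublevel sets and a unique solution. Convergence for general convex objectives was proposed as an open problem.

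Ferreira, Gon\c{c}alves, Gonz\'alez and Louzeiro \cite{FGGL} have since extended the cluster point and $O(1/\sqrt N)$ theorems to all Hadamard manifolds and to constant step sizes below $2/L$. Stronger conclusions are known under stronger hypotheses. The method converges linearly for strongly convex functions on compact sets \cite{MRCP}. For convex problems with Lipschitz gradient and compact sublevel sets, the intrinsic proximal gradient method has $O(1/N)$ rates for function values and for stationarity \cite{BJJP}. There is also an analysis based on the Kurdyka--{\L}ojasiewicz inequality \cite{Feng}, which convex functions need not satisfy \cite{BDLM}. Related methods are studied in \cite{BS,XW}. To our knowledge, these works do not decide whether the iterates converge for a convex problem with several solutions, or whether they stay bounded when the solution set is unbounded.

In Euclidean space, full convergence follows from quasi-Fej\'er monotonicity \cite{Iusem,KM,WX}. For unconstrained problems the argument has been carried over to manifolds \cite{FLP,PQO,WWLY}. There the errors caused by curvature are controlled by the squared lengths of the gradient steps, which are summable. With an active constraint the gradient does not tend to zero, so the step taken before projecting stays long and this control is lost. We will see that the difficulty is real, and that constant curvature removes it. Our results are the following.
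\begin{enumerate}[(a)]
\item On $\Hy$, the whole sequence converges to a stationary point for every $C^1$ quasiconvex objective that has a minimizer. If the sequence does not converge, then it is a minimizing sequence and tends to an ideal point determined by the problem (Theorem~\ref{th:main}). This answers the question of \cite{BFNZ}.
\item On every symmetric space of noncompact type other than $\Hy$, convergence fails for some smooth solvable convex problem, however small the constant step size is (Theorem~\ref{th:escape}). The same happens on the manifold of positive definite matrices of order at least three.
\item On every Hadamard manifold, a sequence with a cluster point converges and has finite length, provided the objective is convex, or quasiconvex with locally Lipschitz gradient (Theorem~\ref{th:length}). On $\Hy$, for solvable quasiconvex problems with Lipschitz gradient, the complexity bound improves to the sharp order $O(1/N)$, with a constant depending on the dimension (Theorem~\ref{th:rate}).
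\end{enumerate}
The cluster point theorems of \cite{BFNZ,FGGL} do not assume quasiconvexity. Some additional hypothesis is to be expected for full convergence, since bounded descent trajectories of smooth functions may fail to converge even in the plane \cite{AMA}.

The proof of (a) follows the quasi-Fej\'er pattern, with the squared distance replaced by the logarithm of the hyperbolic cosine of the distance. The closest predecessors of (c) are the length estimates for self-contracted curves \cite{MP,DDDL}, their Riemannian version \cite{DDDR}, and their application to Euclidean gradient and proximal gradient iterations for convex functions \cite{BD,GBR}. Our sequences need not be self-contracted, so we prove the estimate that we need. It combines the idea of averaging over directions, due to Manselli and Pucci \cite{MP}, with an induction on dimension, a device also used for nested convex sets in \cite{BBEKU}.

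Section~\ref{sec:basic} collects geometric facts. Section~\ref{sec:proj} contains the new projection inequality and the length estimate. Section~\ref{sec:method} proves (a) and (c), and Section~\ref{sec:sym} proves (b). Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}
The Euclidean inner product and norm on $\R^m$ are $x\tp y$ and $|x|$, and $\conv X$ is the convex hull of $X$. Throughout, $M$ is a finite-dimensional Hadamard manifold with metric $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and distance $d$. The inverse of $\exp_p$ is $\log_p$, while $\ln$ is the real logarithm. Convexity in $M$ means geodesic convexity, and balls are closed. The space $\Hy$ is the $n$-dimensional Hadamard manifold of constant curvature $-\kappa<0$.

\section{Basic results about Hadamard manifolds and hyperbolic space forms}\label{sec:basic}

The facts recalled here can be found in \cite{Bacak,Boumal,Sakai}. For all $x,y,z\in M$ we have
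\begin{equation}\label{eq:lower}
d^2(y,z)\ge d^2(x,y)-2\langle\log_xy,\log_xz\rangle+d^2(x,z).
\end{equation}
The function $d^2$ is smooth, and the gradient of $d^2(\cdot,y)$ at $x$ is $-2\log_xy$. Thus Taylor's formula gives, for each ball $B$, a constant $\zeta\geq1$ such that
\begin{equation}\label{eq:upper}
d^2(y,z)\le d^2(x,y)-2\langle\log_xy,\log_xz\rangle+\zeta d^2(x,z),\qquad\forall x,y,z\in B.
\end{equation}
The \emph{intrinsic projection} $P_C$ into a nonempty closed convex set $C$ maps each point to its nearest point in $C$. It is continuous, and $z=P_C(y)$ if and only if $z\in C$ and
\begin{equation}\label{eq:vi}
\langle\log_zy,\log_zq\rangle\le0,\qquad\forall q\in C.
\end{equation}
If $\cN$ is a complete connected totally geodesic submanifold, its normal exponential map is a diffeomorphism onto $M$. Hence $P_\cN$ is smooth, and its differential at $p\in\cN$ is the orthogonal projection onto $T_p\cN$.

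Let $f:M\to\R$ be $C^1$ and let $D\subseteq M$ be convex. The function $f$ is \emph{quasiconvex} on $D$ if all the sets $\{q\in D:f(q)\le\lambda\}$ are convex. In this case
\begin{equation}\label{eq:qc}
p,q\in D,\quad f(q)\le f(p)\quad\Longrightarrow\quad\langle\grad f(p),\log_pq\rangle\le0.
\end{equation}
It is \emph{weakly convex} on $D$ with constant $L\geq 0$ if
\begin{equation}\label{eq:wc}
f(q)\ge f(p)+\langle\grad f(p),\log_pq\rangle-\tfrac L2d^2(p,q),\qquad\forall p,q\in D.
\end{equation}
Convex functions satisfy \eqref{eq:wc} with $L=0$. If $\grad f$ is Lipschitz on $D$ with constant $L$, with respect to parallel transport along geodesics, then $f$ satisfies \eqref{eq:wc} and also
\begin{equation}\label{eq:descent}
f(q)\le f(p)+\langle\grad f(p),\log_pq\rangle+\tfrac L2d^2(p,q),\qquad\forall p,q\in D.
\end{equation}

On $\Hy$ we will use, in place of $d^2/2$, the function
\[
\Psi(p,q):=\frac1\kappa\ln\cosh\big(\sqrt\kappa\,d(p,q)\big).
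\]
Its advantage is that both inequalities in item (ii) below hold without a distortion factor.

\begin{lemma}\label{le:psi}
For points of $\Hy$ the following statements hold:
\begin{enumerate}[(i)]
\item $\Psi(\cdot,q)$ is convex and smooth, and its gradient at $p$ is $-\lambda\log_pq$ for some $\lambda\in(0,1]$.
\item If $\langle\log_xy,\log_xz\rangle\ge0$, then $\Psi(y,z)\le\Psi(x,y)+\Psi(x,z)$. If $\langle\log_xy,\log_xz\rangle\le0$, then $\Psi(y,z)\ge\Psi(x,y)+\Psi(x,z)$.
\item $\sqrt\kappa\,d(p,q)-\ln2\le\kappa\Psi(p,q)\le\sqrt\kappa\,d(p,q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\ln\cosh$ is smooth, even and convex, and $d(\cdot,q)$ is convex. This gives (i), with $\lambda=(\tanh r)/r$ for $r=\sqrt\kappa\,d(p,q)>0$. Item (ii) is trivial if $x\in\{y,z\}$. Otherwise, let $\phi$ be the angle between $\log_xy$ and $\log_xz$. The hyperbolic law of cosines can be written as
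\[
\Psi(y,z)=\Psi(x,y)+\Psi(x,z)+\frac1\kappa\ln\Big(1-\tanh\big(\sqrt\kappa\,d(x,y)\big)\tanh\big(\sqrt\kappa\,d(x,z)\big)\cos\phi\Big),
\]
which proves (ii). Item (iii) follows from $e^r/2\le\cosh r\le e^r$ for $r\ge0$.
\end{proof}

\section{Intrinsic projection into convex sets}\label{sec:proj}

Let $C\subseteq M$ be nonempty, closed and convex. Given $p\in C$, $v\in T_pM$ and $\alpha>0$, set
\begin{equation}\label{eq:step}
y:=\exp_p(-\alpha v),\qquad z:=P_C(y),\qquad\delta:=-\langle v,\log_pz\rangle.
\end{equation}
Adding the inequalities \eqref{eq:lower} at the vertices $p$ and $z$ of the triangle $p,y,z$, and using \eqref{eq:vi}, one obtains the known estimate \cite{BFNZ,FGGL}
\begin{equation}\label{eq:gap}
d^2(p,z)\le\alpha\delta.
\end{equation}
The next proposition is the property of the projection that is special to constant curvature. Its error term involves only $\delta$, which may be small even when $v$ is large.

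\begin{proposition}\label{pr:key}
Let $M=\Hy$ and let $y,z,\delta$ be given by \eqref{eq:step}. If $q\in C$ and $\langle v,\log_pq\rangle\le0$, then
\[
\Psi\big(\exp_p(t\log_pz),q\big)\le\Psi(p,q)+t\alpha\delta,\qquad\forall t\in[0,1].
\]
\end{proposition}
\begin{proof}
We have $\langle\log_zy,\log_zq\rangle\le0$ by \eqref{eq:vi}, and $\langle\log_py,\log_pq\rangle\ge0$ by hypothesis. Applying Lemma~\ref{le:psi}(ii) at $z$ and at $p$, we get
\[
\Psi(z,y)+\Psi(z,q)\le\Psi(y,q)\le\Psi(p,y)+\Psi(p,q).
\]
Since $\delta\ge0$, Lemma~\ref{le:psi}(i) gives
\[
\Psi(p,y)-\Psi(z,y)\le\lambda\langle\log_py,\log_pz\rangle=\lambda\alpha\delta\le\alpha\delta.
\]
Hence $\Psi(z,q)\le\Psi(p,q)+\alpha\delta$, and the convexity of $\Psi(\cdot,q)$ completes the proof.
\end{proof}

\subsection{Nested convex sets}
We now bound the length of a sequence that enters nested convex sets by steps at most a fixed multiple longer than the projection steps. We begin with an auxiliary Euclidean statement.

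\begin{lemma}\label{le:euclid}
For every integer $m\ge1$ and $c\in(0,1]$ there is $\Lambda=\Lambda(m,c)$ with the following property. Let $x_0,\dots,x_N,x_*\in\R^m$ and put $X_k:=\{x_k,\dots,x_N,x_*\}$. Suppose that for each $k<N$ there are a unit vector $u_k$ and a positive number $s_k\ge|x_{k+1}-x_k|$ such that
\begin{equation}\label{eq:cut}
u_k\tp(x_k-x)\ge cs_k,\qquad\forall x\in X_{k+1}.
\end{equation}
Then $\sum_{k<N}s_k\le\Lambda|x_0-x_*|$.
\end{lemma}
\begin{proof}
Assume $N\geq1$. For a nonempty interval $I=\{a,\dots,b-1\}\subseteq\{0,\dots,N-1\}$, put
\[
s(I):=\sum_{k\in I}s_k,\qquad U(I):=\conv\big(\{0\}\cup\{u_k:k\in I\}\big).
\]
Call $I$ \emph{$\gamma$-separated} if there are $j\in I$ and $v\in U(I)$ with $v\tp(x_j-x)\ge\gamma s(I)$ for all $x\in X_b$. Call $I$ \emph{$(\ell,\varepsilon)$-flat} if all $u_k$, $k\in I$, lie within distance $\varepsilon$ of one $\ell$-dimensional linear subspace.

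\smallskip\noindent
\emph{Step 1.} We prove by induction on $\ell=0,\dots,m$ that there are $\varepsilon_\ell,\gamma_\ell\in(0,1]$, depending only on $m$ and $c$, such that every $(\ell,\varepsilon_\ell)$-flat interval is $\gamma_\ell$-separated. For $\ell=0$ take $\varepsilon_0=1/2$ and $\gamma_0=c$, so that the assertion is vacuous. Assume it for some $\ell<m$, and define
\[
\gamma:=\gamma_\ell,\qquad\eta:=\frac\gamma{2m},\qquad\omega:=\frac12\Big(\frac{\eta\varepsilon_\ell}4\Big)^{\ell+1},\qquad\varepsilon=\varepsilon_{\ell+1}:=\frac{\gamma\omega}{32},\qquad\gamma_{\ell+1}:=\frac{\gamma\omega}{16}.
\]
Let $I=\{a,\dots,b-1\}$ be $(\ell+1,\varepsilon)$-flat with respect to a subspace $V$, and let $\pi$ be the orthogonal projection onto $V$. Partition $I$ from left to right into intervals $I_1,\dots,I_r$. If $\ell=0$, take singletons. If $\ell\ge1$, take each time the longest $(\ell,\varepsilon_\ell)$-flat initial part of what remains. By \eqref{eq:cut} or by the induction hypothesis, each $I_i$ is $\gamma$-separated, say by $j_i$ and $v_i$. If $s(I_r)\ge s(I)/2$, then $I$ is $\gamma/2$-separated and we are done. So assume that $\sum_{i<r}s(I_i)>s(I)/2$.

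Fix $i<r$ and let $b_i$ be the first index of $I_{i+1}$. The interval $I_i\cup\{b_i\}$ is not $(\ell,\varepsilon_\ell)$-flat. We can therefore choose $w_0,\dots,w_\ell$ among its vectors $u_k$, each at distance greater than $\varepsilon_\ell$ from the span of the preceding ones. Then
\begin{equation}\label{eq:wedge}
|\pi w_0\wedge\dots\wedge\pi w_\ell|\ge\varepsilon_\ell^{\ell+1}-(\ell+1)\varepsilon\ge\tfrac12\varepsilon_\ell^{\ell+1}.
\end{equation}
Consider the parallelotope $Q_i:=v_i+[0,\eta]w_0+\dots+[0,\eta]w_\ell$. It is contained in $2U(I)$, so its points have norm at most $2$ and lie within $2\varepsilon$ of $V$. For $k\in I_i\cup\{b_i\}$ and $x\in X_{b_i}$, \eqref{eq:cut} gives $u_k\tp(x_k-x)\ge0$, and hence $u_k\tp(x_{j_i}-x)\ge-s(I_i)$. Since $(\ell+1)\eta\le\gamma/2$, it follows that
\begin{equation}\label{eq:Q}
w\tp(x_{j_i}-x)\ge\tfrac\gamma2s(I_i),\qquad\forall w\in Q_i,\ \forall x\in X_{b_i}.
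\end{equation}

By \eqref{eq:wedge}, each $\pi Q_i$ occupies at least a fraction $\omega$ of the volume of a fixed cube of side $4$ in $V$. Averaging over this cube, we find a point that belongs to $\pi Q_i$ for all $i$ in a set $\mathcal I\subseteq\{1,\dots,r-1\}$ with $\sum_{i\in\mathcal I}s(I_i)\ge\omega s(I)/2$. For $i\in\mathcal I$ choose $w^i\in Q_i$ projecting to that point. Any two of these vectors differ by at most $4\varepsilon$. Let $w$ be the last of them, and let $j:=j_{\min\mathcal I}$. For $x\in X_b$, write $x_j-x$ as a telescoping sum through the points $x_{j_i}$, $i\in\mathcal I$. Apply \eqref{eq:Q} with $w^i$ to the term that begins at $x_{j_i}$. The terms other than the last have total norm at most $s(I)$, so
\[
w\tp(x_j-x)\ge\frac\gamma2\sum_{i\in\mathcal I}s(I_i)-4\varepsilon s(I)\ge\frac{\gamma\omega}8s(I).
\]
As $w/2\in U(I)$, the interval $I$ is $\gamma_{\ell+1}$-separated. This completes the induction.

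\smallskip\noindent
\emph{Step 2.} Every interval is $(m,\varepsilon_m)$-flat, and hence $\gamma$-separated, where now $\gamma:=\gamma_m$. Translate so that $x_*=0$, and put $r_k:=|x_0|+s_0+\dots+s_{k-1}$. Then $|x_j|\le r_k$ for $j\le k$. By \eqref{eq:cut} we have $cs_k\le|x_k|$, so $r_0>0$ and $r_{k+1}\le2r_k/c$. Let $k_0:=0$, and let $k_{i+1}$ be the least index $k\le N$ with $r_k>2r_{k_i}/\gamma$, as long as there is one. If the process ends at $k_h$, then
\begin{equation}\label{eq:rN}
r_N\le\big(4/(c\gamma)\big)^{h+1}r_0.
\end{equation}
For $1\le i\le h$ we have $s(\{0,\dots,k_i-1\})\ge r_{k_i}/2$. Separation gives $\xi_i\in\{x_0,\dots,x_{k_i-1}\}$ such that
\begin{equation}\label{eq:xi}
|\xi_i-x|\ge\gamma r_{k_i}/2,\qquad\forall x\in\conv X_{k_i}.
\end{equation}
In particular $\gamma r_{k_i}/2\le|\xi_i|\le r_{k_i}$. If $i<j$, then $|\xi_j|>r_{k_i}$, which forces $\xi_j\in X_{k_i}$. Since also $0\in X_{k_i}$, we may take $x=|\xi_i|\xi_j/|\xi_j|$ in \eqref{eq:xi}. It follows that the unit vectors $\xi_i/|\xi_i|$ are at mutual distances at least $\gamma/2$. A comparison of volumes yields $h\le(1+4/\gamma)^m$, and \eqref{eq:rN} proves the lemma.
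\end{proof}

Convex subsets of $M$ need not be convex in any chart. To apply the lemma, we lift normal coordinates to a paraboloid, on which the quadratic error term becomes affine.

\begin{proposition}\label{pr:nested}
For every ball $B\subseteq M$ and $c\in(0,1]$ there is $\Lambda=\Lambda(M,B,c)$ with the following property. Let $B\supseteq K_0\supseteq\dots\supseteq K_N$ be closed convex sets, $q_k\in K_k$ and $q_*\in K_N$. If positive numbers $s_k$ satisfy
\[
d(q_k,q_{k+1})\le s_k,\qquad d(q_k,K_{k+1})\ge cs_k,\qquad k=0,\dots,N-1,
\]
then $\sum_{k<N}s_k\le\Lambda\,d(q_0,q_*)$.
\end{proposition}
\begin{proof}
Let $B$ have center $o$ and radius $R$, and identify $T_oM$ with $\R^n$. By \eqref{eq:lower}, $\log_o$ is $1$-Lipschitz. Hence $\Xi(q):=(\log_oq,|\log_oq|^2)\in\R^{n+1}$ is $(1+2R)$-Lipschitz on $B$. By compactness there is $\Theta\ge1$ that bounds, on $|x|\le R$, the first and second derivatives of all the functions
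\[
F_{p,e}(x):=\langle e,\log_p\exp_ox\rangle,\qquad p\in B,\quad e\in T_pM,\quad\|e\|=1.
\]
Fix $k<N$ and set $p:=q_k$, $z:=P_{K_{k+1}}(p)$, $h:=d(p,z)\geq cs_k$ and $e:=-h^{-1}\log_pz$. Let $q\in K_{k+1}$. From \eqref{eq:lower} and \eqref{eq:vi} we get $d^2(p,q)\ge h^2+d^2(z,q)$, and then
\[
2\langle\log_pz,\log_pq\rangle\ge h^2+d^2(p,q)-d^2(z,q)\ge2h^2.
\]
Put $x:=\log_oq$, $\bar x:=\log_op$ and $a:=\nabla F_{p,e}(\bar x)$. Since $F_{p,e}(\bar x)=0$, Taylor's formula yields
\[
-h\ge F_{p,e}(x)\ge a\tp(x-\bar x)-\Theta|x-\bar x|^2=w\tp\big(\Xi(q)-\Xi(p)\big),\qquad w:=(a+2\Theta\bar x,-\Theta).
\]
The vector $w$ does not depend on $q$, and $0<|w|\le2\Theta(1+R)$. Thus Lemma~\ref{le:euclid} applies to the points $\Xi(q_k)$ and $\Xi(q_*)$, with $u_k=w/|w|$, the numbers $(1+2R)s_k$, and the constant $c/(2\Theta(1+R)(1+2R))$.
\end{proof}

\section{Convergence of the gradient projection method}\label{sec:method}

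Let $C\subseteq M$ be nonempty, closed and convex, and let $f:M\to\R$ be $C^1$. We consider the problem
\begin{equation}\label{eq:op}
\text{Minimize}_{p\in C}\ f(p).
\end{equation}
Its solution set $C^*$ may be empty, and $f^*:=\inf_Cf$ may be $-\infty$. A point $p\in C$ is \emph{stationary} if $\langle\grad f(p),\log_pq\rangle\ge0$ for all $q\in C$. If $f$ is convex on $C$, the stationary points are the solutions. The following assumption is used only where it is stated.
\begin{itemize}
\item[\textbf{(H1)}] $\grad f$ is Lipschitz on $C$ with constant $L>0$.
\end{itemize}
We treat constant and backtracking step sizes in a single scheme.

\begin{algo}[Gradient projection method]\label{alg}
Fix $\rho,\beta\in(0,1)$, $\hat\theta\in(0,1]$, $0<\hat\alpha\le\bar\alpha$ and $p_0\in C$. Set $t_{-1}:=1$. For $k=0,1,\dots$:
\begin{enumerate}[1.]
\item Choose $\alpha_k\in[\hat\alpha,\bar\alpha]$ and compute
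\[
y_k:=\exp_{p_k}(-\alpha_k\grad f(p_k)),\qquad z_k:=P_C(y_k),\qquad\delta_k:=-\langle\grad f(p_k),\log_{p_k}z_k\rangle.
\]
If $z_k=p_k$, stop.
\item Choose a trial step $\theta_k\in[\min\{\hat\theta,t_{k-1}\},1]$. Let $t_k$ be the largest $t\in\{\theta_k,\beta\theta_k,\beta^2\theta_k,\dots\}$ with
\begin{equation}\label{eq:armijo}
f\big(\exp_{p_k}(t\log_{p_k}z_k)\big)\le f(p_k)-\rho t\delta_k.
\end{equation}
\item Set $p_{k+1}:=\exp_{p_k}(t_k\log_{p_k}z_k)$.
\end{enumerate}
\end{algo}

By \eqref{eq:vi}, the algorithm stops exactly when $p_k$ is stationary. \emph{From now on we assume that it does not stop.} Then $\delta_k>0$ by \eqref{eq:gap}, so $t_k$ is well defined. The iterates belong to $C$ and satisfy
\begin{equation}\label{eq:basic}
f(p_k)-f(p_{k+1})\ge\rho t_k\delta_k,\qquad d(p_k,p_{k+1})=t_kd(p_k,z_k)\le\sqrt{\bar\alpha}\,t_k\sqrt{\delta_k}.
\end{equation}
Under (H1), \eqref{eq:descent} and \eqref{eq:gap} show that \eqref{eq:armijo} holds for all $t\in(0,1]$ with $t\le2(1-\rho)/(\bar\alpha L)$. By induction,
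\begin{equation}\label{eq:tmin}
t_k\ge\hat t:=\min\big\{\hat\theta,\,2\beta(1-\rho)/(\bar\alpha L)\big\},\qquad k=0,1,\dots.
\end{equation}

\begin{remark}\label{re:cover}
Under (H1), the constant step size method
\begin{equation}\label{eq:const}
p_{k+1}=P_C\big(\exp_{p_k}(-\alpha\grad f(p_k))\big)
\end{equation}
with $0<\alpha<2/L$ is the case $\hat\alpha=\bar\alpha=\alpha$, $\hat\theta=1$, $\rho=1-\alpha L/2$. The backtracking rule of \cite{BFNZ} takes $\theta_k=t_{k-1}$ or $\theta_k=t_{k-1}/\beta$, according to whether its exponent starts at $1$ or at $0$. Both are covered, the latter with the cap $\theta_k\le1$ that ensures feasibility. The rule of \cite{FGGL}, with trial steps bounded away from zero, is covered as well.
\end{remark}

Since our trial steps are not assumed to be bounded away from zero, we verify that limits are stationary.

\begin{lemma}\label{le:stat}
If $(p_k)$ converges, then its limit $\bar p$ is stationary.
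\end{lemma}
\begin{proof}
Suppose not. With $v=\grad f(p)$, the number $\delta$ in \eqref{eq:step} is continuous in $(p,\alpha)$ and positive on $\{\bar p\}\times[\hat\alpha,\bar\alpha]$. Hence there is $\eta>0$ with $\delta_k\ge\eta$ for all large $k$. The vectors $\log_{p_k}z_k$ lie in a compact subset of $TM$. By uniform continuity there is $\bar t\in(0,1]$ such that, for large $k$ and $t\in[0,\bar t]$,
\[
\frac d{dt}f\big(\exp_{p_k}(t\log_{p_k}z_k)\big)\le-\delta_k+(1-\rho)\eta\le-\rho\delta_k.
\]
Thus $t_k\ge\min\{\theta_k,\beta\bar t\}\ge\min\{\hat\theta,t_{k-1},\beta\bar t\}$ for large $k$, and so $\inf_kt_k>0$. Now \eqref{eq:basic} gives $f(p_k)\to-\infty$, which contradicts $f(p_k)\to f(\bar p)$.
\end{proof}

\subsection{Full convergence on the $\kappa$-hyperbolic space forms}
Recall that the Klein model identifies $\Hy$ with the open unit ball of $\R^n$ in such a way that geodesic segments are line segments. The points of the unit sphere are called \emph{ideal points}.

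\begin{theorem}\label{th:main}
Let $M=\Hy$, let $f$ be quasiconvex on $C$, and let $(p_k)$ be generated by Algorithm~\ref{alg}. For each $q\in C$ with $f(q)\le\inf_kf(p_k)$, the sequence
\begin{equation}\label{eq:lyap}
\mathcal E_k(q):=\Psi(p_k,q)+\frac{\bar\alpha}\rho\big(f(p_k)-f(q)\big)
\end{equation}
is nonincreasing. Moreover, exactly one of the following statements holds:
\begin{enumerate}[(i)]
\item $(p_k)$ converges to a stationary point of problem \eqref{eq:op}.
\item $C^*=\varnothing$, $f(p_k)\to f^*$, and $(p_k)$ tends to an ideal point that depends only on $f$ and $C$.
\end{enumerate}
In particular, (i) holds whenever $C^*\ne\varnothing$. If $f$ is convex on $C$, then $(p_k)$ converges if and only if $C^*\ne\varnothing$, and in that case its limit is a solution.
\end{theorem}
\begin{proof}
Let $T:=\{q\in C:f(q)\le\inf_kf(p_k)\}$. For $q\in T$, \eqref{eq:qc} allows us to apply Proposition~\ref{pr:key} with $p=p_k$ and $v=\grad f(p_k)$. Together with \eqref{eq:basic}, it gives
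\[
\Psi(p_{k+1},q)\le\Psi(p_k,q)+\bar\alpha t_k\delta_k\le\Psi(p_k,q)+\frac{\bar\alpha}\rho\big(f(p_k)-f(p_{k+1})\big),
\]
which is the first assertion.

Suppose that $T\ne\varnothing$ and take $q\in T$. Then $\Psi(p_k,q)\le\mathcal E_0(q)$, so $(p_k)$ is bounded and has a cluster point $\bar p\in C$. As $f(p_k)$ decreases, it converges to $f(\bar p)$, and thus $\bar p\in T$. The nonincreasing sequence $\mathcal E_k(\bar p)$ tends to zero along a subsequence, hence it tends to zero. Therefore $p_k\to\bar p$, and Lemma~\ref{le:stat} gives (i).

Suppose now that $T=\varnothing$. Then $C^*=\varnothing$ and $f(p_k)\to f^*$. For $\lambda>f^*$, let $Z_\lambda$ be the closure in $\R^n$ of $\{q\in C:f(q)\le\lambda\}$, viewed in the Klein model. These sets are nested, nonempty, compact and convex. Their intersection $Z$ is therefore nonempty and convex. A point of $Z$ in the open ball would be a solution, so $Z$ lies in the unit sphere. Being convex, it is a single point. Each $Z_\lambda$ contains $p_k$ for all large $k$, so this point is the only cluster point of $(p_k)$ in the closed ball. This proves (ii).
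\end{proof}

\subsection{Finite length and iteration complexity}
We return to an arbitrary Hadamard manifold. A single step of Algorithm~\ref{alg} may be much longer than the distance to the next sublevel set, so Proposition~\ref{pr:nested} will be applied to suitable groups of steps.

\begin{proposition}\label{pr:local}
Let $B$ be a ball. Suppose that, on $C\cap B$, the function $f$ is quasiconvex, is weakly convex with constant $L$, and satisfies $\|\grad f\|\le G$. There is $\Lambda$, depending only on $M,B,L,G,\rho,\hat\alpha,\bar\alpha$, such that
\[
\sum_{k=a}^{b-1}t_k\sqrt{\delta_k}\le\Lambda\Big(d(p_a,q_*)+\sqrt{f(p_a)-f(q_*)}\Big)
\]
whenever $p_a,\dots,p_b\in B$, $q_*\in C\cap B$ and $f(q_*)\le f(p_b)$.
\end{proposition}
\begin{proof}
We may assume $a<b$. Let $\zeta$ be the constant in \eqref{eq:upper} for the ball obtained by increasing the radius of $B$ by $\bar\alpha G$. For $a\le k\le b$ and $q\in C\cap B$, \eqref{eq:lower} and \eqref{eq:upper} give
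\[
d^2(p_k,y_k)-2\alpha_k\delta_k\le d^2(y_k,z_k)\le d^2(y_k,q)\le d^2(p_k,y_k)+2\alpha_k\langle\grad f(p_k),\log_{p_k}q\rangle+\zeta d^2(p_k,q).
\]
Combining this with \eqref{eq:wc}, and putting $A:=L/2+\zeta/(2\hat\alpha)$, we obtain
\begin{equation}\label{eq:model}
f(p_k)-f(q)\le\delta_k+A\,d^2(p_k,q).
\end{equation}

For a set $I$ of indices define
\[
\tau(I):=\sum_{k\in I}t_k,\qquad E(I):=\sum_{k\in I}t_k\delta_k,\qquad S(I):=\sum_{k\in I}t_k\sqrt{\delta_k}.
\]
The Cauchy--Schwarz inequality gives $S(I)^2\le\tau(I)E(I)$. Let $J:=8/\rho$. Since $t_k\le1$, we can split $\{a,\dots,b-1\}$ into consecutive intervals $W_1,\dots,W_r$, called windows, with $\tau(W_i)\le J+1$ for all $i$ and $\tau(W_i)\ge J$ for $i<r$. Call $i<r$ \emph{steady} if $E(W_{i+1})\ge E(W_i)/4$. Let $i_1$ be the first steady index, and let $i_{j+1}$ be the first steady index that is at least $i_j+2$. This yields $i_1<\dots<i_h$, possibly with $h=0$. Choose $k_j\in W_{i_j}$ with $\delta_{k_j}\le E(W_{i_j})/J$. Set $k_0:=a$, $k_{h+1}:=b$ and $I_j:=\{k_j,\dots,k_{j+1}-1\}$. We claim that
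\begin{equation}\label{eq:block}
S(I_j)\le5\sqrt{(J+1)E(I_j)},\qquad j=0,\dots,h.
\end{equation}
Indeed, each of the windows $W_{i_j}$, $W_{i_j+1}$, $W_{i_{j+1}}$ that is defined contributes at most $\sqrt{(J+1)E(I_j)}$ to $S(I_j)$. The other windows that meet $I_j$ are consecutive and contained in $I_j$, and none of them has a steady index. Their values of $\sqrt E$ therefore decrease at least by a factor of two from each to the next. Together they contribute at most $2\sqrt{(J+1)E(I_j)}$, and \eqref{eq:block} follows.

Since $E(I_0)$ and $E(I_h)$ are at most $(f(p_a)-f(q_*))/\rho$, \eqref{eq:block} bounds $S(I_0)$ and $S(I_h)$ as required. This finishes the proof if $h\le1$. Otherwise, let $1\le j<h$. Then $W_{i_j+1}\subseteq I_j$, so
\[
\delta_{k_j}\le4E(W_{i_j+1})/J\le\rho E(I_j)/2.
\]
The sets $K_j:=\{q\in C\cap B:f(q)\le f(p_{k_j})\}$, $1\le j\le h$, are closed, convex and nested, and they contain $q_*$. For $q\in K_{j+1}$, \eqref{eq:basic} gives $f(p_{k_j})-f(q)\ge\rho E(I_j)$. Hence \eqref{eq:model} and \eqref{eq:block} imply
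\[
d^2(p_{k_j},K_{j+1})\ge\frac{\rho E(I_j)}{2A}\ge\frac{\rho\,S(I_j)^2}{50A(J+1)}.
\]
Also, $d(p_{k_j},p_{k_{j+1}})\le s_j:=\sqrt{\bar\alpha}\,S(I_j)$ by \eqref{eq:basic}. Proposition~\ref{pr:nested}, with $c^2=\min\{1,\rho/(50A(J+1)\bar\alpha)\}$, now gives
\[
\sqrt{\bar\alpha}\sum_{j=1}^{h-1}S(I_j)\le\Lambda(M,B,c)\,d(p_{k_1},q_*)\le\Lambda(M,B,c)\big(d(p_a,q_*)+\sqrt{\bar\alpha}\,S(I_0)\big).
\]
Adding the bounds for $S(I_0)$ and $S(I_h)$ completes the proof.
\end{proof}

The next theorem requires no curvature bound, and its hypotheses on $f$ are local.

\begin{theorem}\label{th:length}
Let $M$ be a Hadamard manifold and let $\bar p$ be a cluster point of a sequence $(p_k)$ generated by Algorithm~\ref{alg}. Suppose that $f$ is quasiconvex and weakly convex on $C\cap B$, for some ball $B$ with center $\bar p$ and radius $r>0$. Then $(p_k)$ converges to $\bar p$, the point $\bar p$ is stationary, and $\sum_kd(p_k,p_{k+1})<\infty$.

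In particular, if $f$ is convex on $C$, or quasiconvex on $C$ with locally Lipschitz gradient, then either $d(p_0,p_k)\to\infty$, or $(p_k)$ has finite length and converges to a stationary point.
\end{theorem}
\begin{proof}
The values $f(p_k)$ decrease to $f(\bar p)$. Thus $\omega_k:=d(p_k,\bar p)+\sqrt{f(p_k)-f(\bar p)}$ tends to zero along a subsequence. With $\Lambda$ from Proposition~\ref{pr:local}, choose $a$ such that $(1+\sqrt{\bar\alpha}\,\Lambda+\sqrt{\bar\alpha/\rho})\,\omega_a\le r$. Then $p_a\in B$. Suppose that $p_a,\dots,p_b\in B$. By \eqref{eq:basic} we have $t_b\sqrt{\delta_b}\le\sqrt{t_b\delta_b}\le\omega_a/\sqrt\rho$. So Proposition~\ref{pr:local} with $q_*=\bar p$ yields
\[
d(p_{b+1},\bar p)\le d(p_a,\bar p)+\sqrt{\bar\alpha}\sum_{k=a}^bt_k\sqrt{\delta_k}\le r.
\]
By induction, $p_k\in B$ for all $k\ge a$, and therefore $\sum_{k\ge a}t_k\sqrt{\delta_k}\le\Lambda\omega_a$. By \eqref{eq:basic} the sequence has finite length. Hence it converges to $\bar p$, which is stationary by Lemma~\ref{le:stat}. For the last assertion, recall that a sequence without cluster points eventually leaves every ball.
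\end{proof}

On $\Hy$, the monotonicity of \eqref{eq:lyap} confines the iterates to an explicit ball. This gives a uniform bound for the stationarity measure $d(p_k,z_k)$ of \cite{BFNZ,FGGL}.

\begin{theorem}\label{th:rate}
Let $M=\Hy$, let $f$ be quasiconvex on $C$, and assume (H1). Suppose that $\|\grad f(p_0)\|\le G_0$ and that $d(p_0,q_*)\le R_0$ for some $q_*\in C^*$. There is $\Gamma$, depending only on $n,\kappa,L,G_0,R_0$ and the parameters of Algorithm~\ref{alg}, such that $\sum_kd(p_k,z_k)\le\Gamma$. Consequently,
\[
\min\{d(p_k,z_k):k=0,\dots,N\}\le\frac\Gamma{N+1},\qquad N=0,1,\dots,
\]
and for each fixed sequence this minimum is $o(1/N)$.
\end{theorem}
\begin{proof}
By \eqref{eq:wc}, $f(p_0)-f^*\le\Delta:=G_0R_0+LR_0^2/2$. Theorem~\ref{th:main} and Lemma~\ref{le:psi}(iii) show that all iterates lie in the ball $B$ with center $q_*$ and radius
\[
R:=R_0+\frac{\ln2}{\sqrt\kappa}+\frac{\sqrt\kappa\,\bar\alpha\Delta}\rho.
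\]
On $C\cap B$ we have $\|\grad f\|\le G_0+L(R+R_0)$. Since $\Hy$ is homogeneous, the constant $\Lambda$ of Proposition~\ref{pr:local} does not depend on the center of $B$. By \eqref{eq:basic} and \eqref{eq:tmin},
\[
\sum_kd(p_k,z_k)\le\frac{\sqrt{\bar\alpha}}{\hat t}\sum_kt_k\sqrt{\delta_k}\le\frac{\sqrt{\bar\alpha}}{\hat t}\Lambda\big(R_0+\sqrt\Delta\big)=:\Gamma.
\]
Finally, the minimum is at most $(2/N)\sum_{k\ge N/2}d(p_k,z_k)$, which is $o(1/N)$.
\end{proof}

\begin{example}
The center of mass objective $\sum_i\mu_id^\sigma(\cdot,q_i)$, with $\mu_i>0$, is convex, coercive and $C^1$ for every $\sigma>1$. By Theorem~\ref{th:length}, on any Hadamard manifold the iterates converge to a solution and have finite length. The convergence theorem of \cite{BFNZ} for this problem concerns $\Hy$ and $\sigma\ge2$.
\end{example}

The next two examples are set on $\R$. They transfer to $\Hy$ by taking a geodesic as $C$ and composing the objective with $P_C$.

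\begin{example}
The uniform order $1/N$ in Theorem~\ref{th:rate} cannot be improved. Given $\alpha\in(0,2/L)$, let $N$ be so large that $\varepsilon:=R_0/(2\alpha(N+1))\le\min\{G_0,LR_0/2\}$. Let $f$ be a convex function with $f'(x)=\max\{-\varepsilon,\min\{Lx,\varepsilon\}\}$. Starting at $p_0=R_0$, the first $N+1$ steps of \eqref{eq:const} all have length $R_0/(2(N+1))$.
\end{example}

\begin{example}
Weak convexity cannot be removed from the finite length assertion. Let $a_k:=1/((k+2)\ln(k+2))$ and $h_k:=8a_k^2/(a_k-a_{k+1})$, so that $h_k\to0$. Define an odd continuous function $f'$ as follows. It equals $a_k+a_{k+1}$ at $a_k$, equals $h_k$ at $(a_k+a_{k+1})/2$, is affine between consecutive such points, and is constant on $[a_0,\infty)$. Its primitive $f$ is even, $C^1$ and quasiconvex, and
\[
f(a_k)-f(a_{k+1})\ge\tfrac12h_k(a_k-a_{k+1})=4a_k^2\ge f'(a_k)^2.
\]
With $\alpha_k=\theta_k=1$ and $p_0=a_0$, every trial step is accepted and $p_k=(-1)^ka_k$. This sequence converges but has infinite length.
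\end{example}

\section{The gradient projection method on symmetric spaces}\label{sec:sym}

In this section we show that Theorem~\ref{th:main} fails on all other symmetric spaces of noncompact type. The feasible set will lie in a totally geodesic hyperbolic plane. If the curvature transverse to this plane depends on the direction, projecting back slightly deflects each step, and these deflections can accumulate.

We use the following structure theory; see \cite[Chapters IV--VI]{Helgason} and \cite[Chapter VI]{Knapp}. Let $M$ be a symmetric space of noncompact type and $o\in M$. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition of its isometry algebra, with involution $\sigma$ and Killing form $\mathcal B$. Then $T_oM=\mathfrak p$, the curvature tensor $\mathcal R$ is parallel, and $\mathcal R(U,V)V=-[V,[V,U]]$. If $\mathfrak s$ is a $\sigma$-invariant subalgebra, the orbit of $o$ under the corresponding connected group is a complete totally geodesic submanifold with tangent space $\mathfrak s\cap\mathfrak p$. Fix a maximal abelian subspace $\mathfrak a\subseteq\mathfrak p$, whose dimension is the rank of $M$. For a restricted root $\lambda$, let $\mathfrak g_\lambda$ be its root space and let $H_\lambda\in\mathfrak a$ be its $\mathcal B$-dual. We have $\sigma\mathfrak g_\lambda=\mathfrak g_{-\lambda}$ and
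\begin{equation}\label{eq:root}
[X,\sigma X]=\mathcal B(X,\sigma X)H_\lambda,\qquad\mathcal B(X,\sigma X)<0,\qquad\forall X\in\mathfrak g_\lambda\setminus\{0\}.
\end{equation}

\begin{lemma}\label{le:plane}
Let $M$ be a symmetric space of noncompact type whose curvature is not constant. There are a complete totally geodesic surface $\cN\ni o$ of constant negative curvature and a vector $\nu\perp T_o\cN$ such that $\langle\mathcal R(W,\nu)\nu,W\rangle$ is not constant on the unit circle of $T_o\cN$. Moreover, $\cN$ is an orbit of a connected group of isometries of $M$ with Lie algebra isomorphic to $\mathfrak{sl}_2(\R)$.
\end{lemma}
\begin{proof}
In each of the two cases below we choose nonzero $H\in\mathfrak a$ and $X\in\mathfrak g$ with
\begin{equation}\label{eq:triple}
[H,X]=X,\qquad[X,\sigma X]=-H.
\end{equation}
Then $\mathfrak s:=\spn\{H,X,\sigma X\}$ is a $\sigma$-invariant copy of $\mathfrak{sl}_2(\R)$. Its orbit $\cN$ has tangent plane spanned by $H$ and $Y:=X-\sigma X$. Since $\mathcal R(Y,H)H=-Y$, its curvature is a negative constant.

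Suppose that the rank is at least two. Take distinct simple roots $\lambda,\mu$. They are linearly independent, $\lambda-\mu$ is not a root, and $\mathcal B(H_\lambda,H_\mu)\le0$. The last inequality implies that the vector $H=aH_\lambda+bH_\mu$ determined by $\lambda(H)=\mu(H)=1$ has $a,b>0$. By \eqref{eq:root}, there are $X_\lambda\in\mathfrak g_\lambda$ and $X_\mu\in\mathfrak g_\mu$ with $[X_\lambda,\sigma X_\lambda]=-aH_\lambda$ and $[X_\mu,\sigma X_\mu]=-bH_\mu$. The brackets $[X_\lambda,\sigma X_\mu]$ and $[X_\mu,\sigma X_\lambda]$ vanish, so $X:=X_\lambda+X_\mu$ satisfies \eqref{eq:triple}. Let $\nu\ne0$ be orthogonal to $H$ in $\spn\{H_\lambda,H_\mu\}$. It is also orthogonal to $Y$, since $\nu$ and $Y$ are eigenvectors of the self-adjoint operator $\mathcal R(\cdot,H)H$ with different eigenvalues. We have $\mathcal R(H,\nu)\nu=0$, whereas
\[
\mathcal R(Y,\nu)\nu=-\lambda(\nu)^2(X_\lambda-\sigma X_\lambda)-\mu(\nu)^2(X_\mu-\sigma X_\mu)\ne0.
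\]
The operator $\mathcal R(\cdot,\nu)\nu$ is self-adjoint and negative semidefinite, so $\langle\mathcal R(Y,\nu)\nu,Y\rangle<0$, as required.

Suppose that the rank is one. Then every tangent vector at $o$ can be moved into $\mathfrak a$ by an isometry fixing $o$. If the only roots were $\pm\lambda$, the curvature would be constant. So the roots are $\pm\lambda,\pm2\lambda$. Up to scale, the metric is the restriction to $\mathfrak p$ of the inner product $\langle U,V\rangle=-\mathcal B(U,\sigma V)$. For this inner product the root space decomposition is orthogonal and $(\ad U)^*=-\ad\sigma U$. Choose $H$ with $\lambda(H)=1$, and use \eqref{eq:root} to choose $X\in\mathfrak g_\lambda$ satisfying \eqref{eq:triple}. Then $\|H\|^2=-\mathcal B([H,X],\sigma X)=\|X\|^2$, so $\|Y\|^2=2\|H\|^2$. Take $0\ne Z\in\mathfrak g_{2\lambda}$ and $\nu:=Z-\sigma Z$, which is orthogonal to $H$ and $Y$. Since $[X,Z]=0$,
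\[
\|[\sigma X,Z]\|^2=-\langle[X,[\sigma X,Z]],Z\rangle=\langle[H,Z],Z\rangle=2\|Z\|^2.
\]
From $[H,\nu]=2(Z+\sigma Z)$ and $[Y,\nu]=-[\sigma X,Z]-\sigma[\sigma X,Z]$ we obtain
\[
\frac{\|[H,\nu]\|^2}{\|H\|^2}=\frac{8\|Z\|^2}{\|H\|^2},\qquad\frac{\|[Y,\nu]\|^2}{\|Y\|^2}=\frac{2\|Z\|^2}{\|H\|^2}.
\]
As $\langle\mathcal R(W,\nu)\nu,W\rangle=-\|[W,\nu]\|^2$, the proof is complete.
\end{proof}

We can now construct the divergent sequences. One problem serves for all small step sizes.

\begin{theorem}\label{th:escape}
Let $M$ be a symmetric space of noncompact type whose curvature is not constant. There are a closed convex set $C$, a $C^\infty$ function $f:M\to\R$ and $\alpha_0>0$ such that:
\begin{enumerate}[(i)]
\item $f$ is convex on $C$, (H1) holds, and $C^*\ne\varnothing$;
\item for every $\alpha\in(0,\alpha_0]$ there is $p_0\in C$ for which the sequence \eqref{eq:const} satisfies $d(p_k,C^*)\to\infty$.
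\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: coordinates.} Take $\cN$ and $\nu$ from Lemma~\ref{le:plane}. Rescaling the metric only rescales the step size, so we assume that $\cN$ has curvature $-1$. Let $Q:=-\mathcal R(\cdot,\nu)\nu$, a positive semidefinite operator on $T_oM$. By the lemma, $T_o\cN$ has an orthonormal basis $e_1,e_2$ with $\langle Qe_1,e_2\rangle<0$. Identify $\cN$ with the half-plane $\{(u,v):v>0\}$ with metric $(du^2+dv^2)/v^2$, so that $o=(0,1)$ and the orthonormal frame $E_1:=v\partial_u$, $E_2:=v\partial_v$ equals $e_1,e_2$ at $o$.

For $p=(u,v)$, let $g_p(u',v'):=(u+vu',vv')$. These maps form a simply connected Lie group of isometries of $\cN$. The algebra $\mathfrak s\cong\mathfrak{sl}_2(\R)$ of the lemma is simple and acts nontrivially on $\cN$, so it maps isomorphically onto the three-dimensional isometry algebra of $\cN$. By simple connectedness, the maps $g_p$ therefore extend to a smooth action by isometries of $M$. Define the normal field $\tilde\nu(p):=dg_p(\nu)$ along $\cN$. It is invariant under this action, so its covariant derivative along $\cN$ has constant norm.

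\smallskip\noindent
\emph{Step 2: the problem.} In the hyperboloid model, $u/v$ and $1/v$ are restrictions of linear functionals. Along a unit speed geodesic of $\cN$, each of them thus equals its own second derivative, which implies $(u'/v^2)'=0$. For any smooth $\chi:\R\to\R$ it follows that
\begin{equation}\label{eq:hess}
\Big(\frac{\chi(u)}v\Big)''=\frac{\chi(u)}v+\frac{\chi''(u)(u')^2}v,\qquad\text{where }|u'|\le v.
\end{equation}
In particular $w:=u^2/v$ is convex on $\cN$. The set
\[
C:=\{(u,v)\in\cN:\ u\ge0,\ u^2+v^2\le1/4,\ w\le1\}
\]
is the intersection of two hyperbolic half-planes and a sublevel set of $w$, so it is closed and convex. From now on let $\chi(u):=e^{-1/u}$ for $u>0$ and $\chi(u):=0$ for $u\le0$. Put $\varphi(u,v):=\chi(u)/v$ and
\[
f(x):=\varphi\big(P_\cN(x)\big)-\big\langle\tilde\nu(P_\cN(x)),\log_{P_\cN(x)}x\big\rangle,\qquad x\in M.
\]
The function $f$ is smooth. Since $\chi(u)=u^2\chi'(u)$, on $\cN$ we have
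\begin{equation}\label{eq:gradf}
f=\varphi,\qquad\grad f=\grad\varphi-\tilde\nu=\chi'(u)(E_1-wE_2)-\tilde\nu.
\end{equation}
On $[0,1/2]$ the functions $\chi'$ and $\chi''$ are nonnegative and bounded. On $C$ we have $0\le\varphi=w\chi'(u)\le\chi'(u)$ and $v\le1/2$. By \eqref{eq:hess}, the Hessian of $\varphi$ is positive semidefinite and bounded on $C$. Thus $f$ is convex on $C$. Since $\cN$ is totally geodesic, the covariant derivative of $\grad f$ along unit speed geodesics of $C$ is bounded, which gives (H1). Finally, $C^*=\{(0,v):0<v\le1/2\}$. This proves (i).

\smallskip\noindent
\emph{Step 3: the deflection.} For $\alpha>0$ consider the smooth map
\[
\Phi:T_o\cN\to\cN,\qquad\Phi(W):=P_\cN\big(\exp_o(\alpha\nu+W)\big).
\]
It satisfies $\Phi(0)=o$. Let us compute its differential $A$ at $0$. Write $\exp_o(\alpha\nu+\epsilon W)=\exp_{\Phi(\epsilon W)}\xi(\epsilon)$, with $\xi(\epsilon)$ normal to $\cN$. The covariant derivative $Z$ of $\xi$ at $\epsilon=0$ is normal to $\cN$, because $\cN$ is totally geodesic. The two families of geodesics
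\[
t\mapsto\exp_o\big(t(\alpha\nu+\epsilon W)\big),\qquad t\mapsto\exp_{\Phi(\epsilon W)}\big(t\xi(\epsilon)\big)
\]
give Jacobi fields along $t\mapsto\exp_o(t\alpha\nu)$ with initial data $(0,W)$ and $(AW,Z)$, and these fields agree at $t=1$. In a parallel frame the Jacobi equation is $J''=T^2J$, where $T:=\alpha\sqrt Q$. Hence
\[
\frac{\sinh T}TW=(\cosh T)AW+\frac{\sinh T}TZ,
\]
where functions of $T$ are extended by continuity at the eigenvalue $0$. Apply $T/\sinh T$ and then the orthogonal projection $\pi$ onto $T_o\cN$. This gives $W=\pi(T\coth T)AW$. Thus $A$ is the inverse of a symmetric operator on $T_o\cN$, and
\[
A=\mathrm I-\frac{\alpha^2}3\,\pi Q|_{T_o\cN}+O(\alpha^4)\qquad\text{as }\alpha\to0.
\]
Since $\langle Qe_1,e_2\rangle<0$, there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, the matrix of $A$ in the basis $e_1,e_2$ is
\[
A=\begin{pmatrix}a&b\\b&c\end{pmatrix},\qquad\tfrac34\le a,c\le\tfrac54,\qquad0<b\le\tfrac14.
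\]

\smallskip\noindent
\emph{Step 4: escape.} Fix such an $\alpha$ and put $m:=b/c\in(0,1/3]$. For a small $\bar u>0$ define
\[
\Omega:=\{(u,v)\in\cN:\ 0<u\le\bar u,\ |w-m|\le m/2\}.
\]
On $\Omega$ we have $w\le1/2$ and $v\le2u^2/m$, so $\Omega\subseteq C$ if $\bar u$ is small. Below, the constants in $O(\cdot)$ may depend on $\alpha$, but not on $\bar u$ or on the point of $\Omega$.

Let $p=(u,v)\in\Omega$ and $s:=\alpha\chi'(u)$. Note that $s=O(u)$ and $v/u=O(u)$. The isometry $g_p$ preserves $\cN$ and maps $e_1,e_2,\nu$ to $E_1(p),E_2(p),\tilde\nu(p)$. Therefore \eqref{eq:gradf} gives
\[
(u_+,v_+):=P_\cN\big(\exp_p(-\alpha\grad f(p))\big)=g_p\big(\Phi(-s(e_1-we_2))\big).
\]
In coordinates $\Phi(W)=(0,1)+AW+O(\|W\|^2)$, and so
\[
u_+=u-sv\big(a-bw+O(s)\big),\qquad v_+=v\Big(1-s\big(b-cw+O(s)\big)\Big).
\]
As $a-bw\ge5/8$, for small $\bar u$ we have
\begin{equation}\label{eq:udec}
0<u_+\le u-sv/2.
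\end{equation}
Moreover, $(u_+/u)^2=1+O(su)$ and $v/v_+=1+s(b-cw)+O(su)$. Since $b-cw=-c(w-m)$, the number $w_+:=u_+^2/v_+$ satisfies
\[
w_+-m=(1-csw)(w-m)+csw\,e,\qquad e=O(u).
\]
If $\bar u$ is small, then $csw\in[0,1]$ and $|e|\le m/2$, whence $|w_+-m|\le m/2$. Thus $(u_+,v_+)\in\Omega\subseteq C$. Since $C\subseteq\cN$, this point is also the projection into $C$, so it is the next iterate of \eqref{eq:const}.

Take any $p_0\in\Omega$. All the iterates $p_k=(u_k,v_k)$ lie in $\Omega$, and $u_k$ decreases. If its limit were positive, then $\alpha\chi'(u_k)v_k\geq2\alpha\chi'(u_k)u_k^2$ would be bounded away from zero, contradicting \eqref{eq:udec}. Hence $u_k\to0$. The distance from $p_k$ to the geodesic $\{u=0\}$, which contains $C^*$, is $\arsinh(u_k/v_k)\ge\arsinh(m/(2u_k))$. It tends to infinity, and (ii) is proved.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:escape}, together with Remark~\ref{re:cover}, give the announced characterization.

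\begin{corollary}
For a symmetric space $M$ of noncompact type, the following statements are equivalent:
\begin{enumerate}[(i)]
\item $M$ is a hyperbolic space form.
\item For every solvable problem \eqref{eq:op} on $M$ in which $f$ is convex on $C$ and (H1) holds, and for every $\alpha\in(0,2/L)$, the sequence \eqref{eq:const} converges from every $p_0\in C$.
\item For every such problem and all sufficiently small $\alpha>0$, the sequence \eqref{eq:const} is bounded from every $p_0\in C$.
\end{enumerate}
\end{corollary}

\begin{remark}
Theorem~\ref{th:escape} extends to any Hadamard manifold that contains such an $M$ as a totally geodesic submanifold, since $f\circ P_M$ has the same gradient as $f$ along $M$. This applies to the positive definite matrices of order $n\ge3$ with the affine-invariant metric, which contain $\mathrm{SL}_n(\R)/\mathrm{SO}_n$. The theorem also applies to the backtracking method with $\alpha_k=\alpha$ and $\theta_k=1$, because every trial step is accepted when $\alpha\le2(1-\rho)/L$.
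\end{remark}

\section{Conclusions}\label{sec:concl}

On hyperbolic space forms the gradient projection method converges for every solvable $C^1$ quasiconvex problem, and no other symmetric space of noncompact type has this property. On a general Hadamard manifold, a sequence generated for a convex problem either has finite length or leaves every bounded set.

Three questions are not settled here. The objective in Theorem~\ref{th:escape} is convex on the feasible set, and we do not know whether escape can occur for a solvable problem whose objective is convex on the whole space. The products $\Hy\times\R^m$, with $n\ge2$ and $m\ge1$, are covered neither by Theorem~\ref{th:main} nor by Theorem~\ref{th:escape}. Finally, while Theorem~\ref{th:main} involves no dimensional constant, our bound for $\Gamma$ in Theorem~\ref{th:rate} grows very quickly with $n$, and its true dependence on the dimension remains to be determined.

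\end{document}
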